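\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\calz}{\mathcal{Z}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\sca}{\mathrm{sc}}
\newcommand{\eps}{\epsilon}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{center}
{\Large Sharp limits on the local power of permutation tests based on $k$-means cells, for high-dimensional Gaussian samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Sinkhorn two-sample tests of del Barrio, Osorio and Quiroz compare two samples through their counts in $k$-means cells, or through their counts and their means in each cell (``double centers''). We find the best power that a permutation test can obtain from either summary. The setting is a standard Gaussian null, local Gaussian alternatives and globally optimal $k$-means, with the sample size tending to infinity before the dimension $d$. For double centers we impose a regularity condition that the Sinkhorn tests satisfy. The results are uniform in $k$. Against a change of scale, the best efficiency of the counts is $(k^{2/d}-3)_+/(k^{2/d}-1)+o(1)$, which vanishes up to $k=3^{d/2}$ cells. With double centers it is $12\ln^2k/(12\ln^2k+\pi^2d)+o(1)$. No partition into $e^{o(\sqrt d)}$ convex cells retains a positive fraction of the information on scale, even with double centers.
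\end{abstract}

\section{Introduction}
Transport statistics are expensive on large samples, and one remedy is to group the data first. Bigot et al., \cite{bigot}, compare cell frequencies on a fixed partition. Del Barrio, Osorio and Quiroz, \cite{boq}, use the $k$-means cells of the pooled sample and calibrate by permutation. Their \emph{basic setting} keeps the count of each sample in each cell, and they prove a central limit theorem for it under the null hypothesis. Their experiments use \emph{double centers}, which also keep the mean of each sample in each cell. They find changes in covariance harder to detect than changes in mean. They recommend ten to fifteen cells, noting that the choice may depend on the dimension.

One can try to improve these tests by changing the regularization, the statistic or the number of cells. But no statistic recovers what the summary has discarded. We compute this loss for a standard Gaussian null in $\R^d$, local Gaussian alternatives and globally optimal $k$-means. The sample size tends to infinity first, as in \cite{boq}, and then $d\to\infty$. Tests with double centers are subject to a regularity condition given in Section 2. Table \ref{tab} shows the Pitman efficiency of the best test based on each summary, relative to the best permutation test based on the full data.

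\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|}
\hline
Alternative & Counts, $\cale_1$ & Double centers, $\cale_2$\\ \hline
Location & $1-\delta$ & $1$\\
Shape (traceless covariance change) & $(1-\delta)^2$ & $1-\delta^2$\\
Scale & $\dfrac{(1-3\delta)_+}{1-\delta}$ & $\dfrac{12\ln^2k}{12\ln^2k+\pi^2d}$\\[6pt] \hline
\end{tabular}
\caption{Best efficiencies, with $\delta=k^{-2/d}$. The additive errors tend to zero as $d\to\infty$, uniformly in $k\ge2$.}
\label{tab}
\end{table}

The last row is the main result. With $k=3^{d/2}$ cells, the counts retain $2/3$ of the information on location and $4/9$ of that on shape, but none of that on scale. Double centers recover all the information on scale as soon as $\ln k/\sqrt d\to\infty$. We also show that no other partition into convex cells can lower the order $\sqrt d$ of this second threshold.

The first row is essentially Shannon's rate-distortion theorem, \cite{shannon}. Barnes et al., \cite{barnes}, give general bounds on the Fisher information of quantized observations. The second row follows from moment identities. The last row is more delicate, because it depends on fluctuations of order one in a norm of order $\sqrt d$. The order $\sqrt d$ for $\ln k$ has a precedent in De et al., \cite{dns}, who show that $e^{\Theta(\sqrt d)}$ half-spaces are necessary and sufficient to approximate a ball in Gaussian measure. Closest to our first threshold is the work of Pronzato and Zhigljavsky, \cite{pz1,pz2}. They study the distortion of \emph{random} centers, and compute the number of centers at which a single sphere stops being the best distribution to draw from. Here we need the cells of the \emph{optimal} centers, whose positions are unknown. To our knowledge, neither formula in the last row has appeared before.

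One tool is a bound on the area covered by spherical caps. Hoehner and Kur, \cite{hk}, obtain such a bound for congruent antipodal caps with $\ln k=o(\sqrt d)$, and we prove the version that we need. The central step comes after it. Optimal centers attain the bound asymptotically, so small changes in the sizes and directions of the caps give first order conditions. These conditions determine what a cell, and a linear function on it, can reveal about the norm of a point. Obtaining choice probabilities by perturbing an expected maximum is an idea from random utility theory; see McFadden, \cite{mcf}.

Section 2 defines the tests and the alternatives. Section 3 contains the bounds for convex cells (Theorem \ref{convex}), the information retained by $k$-means cells (Theorem \ref{info}) and the limiting power (Theorem \ref{power}). Section 4 relates the results to the experiments of \cite{boq}.

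\section{Permutation tests based on $k$-means cells}
\subsection{Definitions of the two classes of tests}
Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent i.i.d.\ samples in $\R^d$, with $d\ge3$. Put $N=n+m$ and $N_e=nm/N$, and assume $n/N\to\nu\in(0,1)$. Let $\calz$ be the pooled sample without its labels. Let $\calc_N$ be the Voronoi partition of the $k\ge2$ centers that globally minimize the $k$-means criterion of $\calz$. A \emph{permutation test of level $\alpha$} is a rejection probability $\phi_N$ whose average over the relabellings of $\calz$ is at most $\alpha$.

A sequence of tests is of \emph{type 1} if $\phi_N$ is a function of $\calz$ and of the counts of the two samples in the cells of $\calc_N$. This includes every test in the basic setting of \cite{boq}.

For double centers, let $\hat\mu_{j,X}$ and $\hat\mu_{j,Y}$ be the means of the two samples in cell $j$, and put
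\[
\Delta=\sqrt{N_e}\,(\hat\mu_{j,Y}-\hat\mu_{j,X})_{j\le k}\in\R^{kd}.
\]
The event that some cell misses a sample will have vanishing probability, and tests may be arbitrary on it. Some restriction on the use of $\Delta$ is unavoidable, since $\calz$ and the exact subset sums almost surely determine all the labels. Call a family of Borel sets in $\R^{kd}$ \emph{regular} if, within each ball, the volume of the $\eps$-neighborhood of $\partial A$ tends to zero with $\eps$, uniformly over the sets $A$ in the family. A sequence of tests is of \emph{type 2} if, given $\calz$ and the counts, $\phi_N$ is a mixture of indicators $1\{\Delta\in A\}$, with $A$ in a regular family that does not depend on $N$.

Half-spaces form a regular family. So do arbitrary unions of cubes of a fixed grid, however fine. So does every family definable in an o-minimal structure, for which the volume above is uniformly $O(\eps)$ (\cite{yc}, Chapters 4 and 5). The Wasserstein statistic and the three Sinkhorn statistics of \cite{boq} are built from arithmetic, logarithms and finite-dimensional minimization. They are therefore definable, jointly in the weights, centers and regularization parameter, in the real exponential field, which is o-minimal, \cite{wilkie}. Given $\calz$, the rejection probability of an exact or Monte Carlo permutation test is a nondecreasing function of its statistic. Hence these tests, with double centers, are of type 2.

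\subsection{Local alternatives and the information in a partition}
Let $\gamma=N(0,I_d)$. Norms of functions are taken in $L^2(\gamma)$. A polynomial $g$ of degree at most two and mean zero has an orthogonal decomposition $g=g^\loc+g^\sh+g^\sca$. Here $g^\loc$ is linear, $g^\sh(x)=x'Ax$ with $A$ symmetric and traceless, and $g^\sca$ is a multiple of
\[
g_0(x)=(\|x\|^2-d)/\sqrt{2d}.
\]
For $\|g\|=1$ and $h>0$, we consider the alternatives
\begin{equation}\label{alt}
X_i\sim\gamma,\qquad Y_i\sim Q_N,\qquad dQ_N\propto\exp\big(hg/\sqrt{N_e}\big)\,d\gamma .
\end{equation}
For large $N$ the law $Q_N$ is Gaussian, and every direction of change in mean and covariance arises in this way.

Let $\calc=\{C_1,\dots,C_k\}$ be a partition of $\R^d$, up to null sets, into convex cells of probabilities $p_j>0$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections on the functions that are constant on each cell and affine on each cell, respectively. Define
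\[
e_i(g,\calc)=\|\Pi_ig\|^2,\qquad i=1,2.
\]
Write $e_i^\loc$, $e_i^\sh$ and $e_i^\sca$ for the averages of $e_i(\cdot,\calc)$ over an orthonormal basis of each of the three subspaces. In particular, $e_i^\sca=e_i(g_0,\calc)$.

\section{Theoretical results}
Throughout, $X\sim\gamma$ and $J$ is the index of the cell containing $X$. The mean and covariance of $X$ given $J=j$ are $\mu_j$ and $\Sigma_j$, and $W=X-\mu_J$. The letter $C$ denotes absolute constants. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

We use two classical facts. Under $\gamma$ conditioned on a convex set, $\mathrm{Var}\,F\le\E\|\nabla F\|^2$ for smooth $F$ (Brascamp and Lieb, \cite{bl}). In particular, $\Sigma_j\preceq I$. If a real variable $H$ has a log-concave law and $\Pr(|H|\le K)\ge2/3$, then $\E H^4\le CK^4$ (Borell, \cite{borell}). This applies to every affine function of $X$, given $J=j$.

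\subsection{Bounds for arbitrary convex cells}
\begin{lem}\label{moments}
For every convex partition, $e_1^\loc=\E\|\mu_J\|^2/d$, $e_2^\loc=1$ and
\[
e_1^\sh=\frac{\E\|\mu_J\|^4}{d^2}+O(1/d),\qquad e_2^\sh=1-\frac{\E\|W\|^4}{d^2}+O(1/d),
\]
with absolute implied constants.
\end{lem}
\begin{proof}
The statements on location are immediate. As $A$ runs over a Frobenius orthonormal basis of the symmetric matrices, the $d(d+1)/2$ functions $(x'Ax-\mathrm{tr}A)/\sqrt2$ are orthonormal. They span the shape subspace and $g_0$. Thus
\[
e_i^\sh=\frac{\E\|\Pi_i(XX'-I)\|_F^2}{d(d+1)}+O(d^{-2}),\qquad \E\|XX'-I\|_F^2=d(d+1).
\]
The first formula follows from $\Pi_1(XX'-I)=\mu_J\mu_J'+\Sigma_J-I$ and $0\preceq\Sigma_J\preceq I$.

For the second, $XX'-I-WW'$ is affine on each cell. So the residual of $XX'-I$ has squared norm $\E\|W\|^4-\E\|\Pi_2(WW')\|_F^2$. Work conditionally on a cell, with an orthonormal basis $1,f_1,\dots,f_d$ of the affine functions. We have $\|\E WW'\|_F^2\le d$. By the Brascamp--Lieb inequality,
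\[
\|\E f_lWW'\|_F^2\le\sup_{A=A',\ \|A\|_F=1}\mathrm{Var}(W'AW)\le4 .
\]
Hence $\E\|\Pi_2(WW')\|_F^2\le5d$.
\end{proof}

\begin{theo}\label{convex}
For every partition into $k\ge2$ convex cells, with $\delta=k^{-2/d}$,
\[
e_1^\loc\le1-\delta,\qquad e_1^\sh\le e_2^\sh\le1-\delta^2+\frac Cd,\qquad
e_1^\sca\le e_2^\sca\le C\Big(\frac{\ln^2(kd)}{d}\Big)^{1/3}.
\]
\end{theo}
\begin{proof}
Shannon's bound on mutual information, $\ln k\ge I(X;J)\ge\frac d2\ln(d/\E\|W\|^2)$, gives
\begin{equation}\label{shan}
\E\|W\|^2\ge d\delta,\qquad \E\|\mu_J\|^2\le d(1-\delta)\le2\ln k .
\end{equation}
With Lemma \ref{moments}, this proves the first two claims.

Next, $\sqrt{2d}\,\Pi_1g_0=\|\mu_J\|^2+\mathrm{tr}\,\Sigma_J-d\le\|\mu_J\|^2$. The left side has mean zero, so $\E|\Pi_1g_0|\le4\ln k/\sqrt{2d}$. Also $\E(\Pi_1g_0)^4\le\E g_0^4\le15$. H\"older's inequality yields
\begin{equation}\label{e1bound}
e_1^\sca\le(120\ln^2k/d)^{1/3}.
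\end{equation}
Let $f=\Pi_2g_0$. On each cell where $f$ is not constant, standardize it, and slice the cell where the standardized function equals a multiple of $1/d$ in $[-d,d]$. This gives at most $k(2d^2+2)$ convex cells. The standardized function has fourth moment at most $C$. Hence some $\tilde f$ that is constant on the new cells has $\|f-\tilde f\|\le C/d$. Then $\|g_0-\tilde f\|^2\le1-e_2^\sca+C/d$, and (\ref{e1bound}) for the new partition finishes the proof.
\end{proof}

\subsection{Auxiliary covering estimates}
The next proof adapts the normal comparison method of Berman, \cite{berman}.

\begin{lem}\label{half}
Let $Z_1,\dots,Z_k$ be jointly Gaussian standard normal variables. Let $a_j\ge L\ge2$ and $\Lambda=\sum_j\bar\Phi(a_j)$. Then
\[
\Pr(Z_j<a_j\text{ for all }j)\ge e^{-\Lambda}-C/\sqrt L .
\]
\end{lem}
\begin{proof}
Let $r_{ij}$ be the correlations. Let $P(s)$ be the same probability for the variables $Z_j^s=\sqrt sZ_j+\sqrt{1-s}\,Z_j'$, where the $Z'_j$ are new independent standard normals. By Plackett's identity, \cite{plackett}, the derivative of an orthant probability in the $(i,j)$ correlation $r$ is the bivariate density $\varphi_r(a_i,a_j)$ times a conditional probability. Hence
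\[
P'(s)\ge-\sum_{i<j:\ r_{ij}<0}|r_{ij}|\,\varphi_{sr_{ij}}(a_i,a_j),\qquad 0<s<1 .
\]
For $r<0$ and $a,b\ge1$ we have $\varphi_r(a,b)\le\varphi(a)\varphi(b)e^{-|r|ab}$. Indeed, $\sqrt y\,e^{-cy}$ decreases in $y=1/(1-r^2)\ge1$ when $c=(a^2+b^2)/2+|r|ab$. Using $\varphi(a)\le2a\bar\Phi(a)$ and $xe^{-x/2}\le2/e$, we get $P'(s)\ge-\frac32\Lambda^2$ for $s\ge1/2$.

Take $s=1-1/L$ and $\beta_j=\Pr(Z_j^s\ge a_j\mid Z_1,\dots,Z_k)$. Two conditionally independent copies of $Z_j^s$ have correlation $s$. Considering their sum, and using that $\bar\Phi(x)e^{x^2/2}$ decreases,
\[
\E\beta_j^2\le\bar\Phi\big(a_j\sqrt{2/(1+s)}\big)\le\bar\Phi(a_j)e^{-L/4}.
\]
By Jensen's inequality,
\[
P(s)=\E\prod_j(1-\beta_j)\ge\E e^{-\sum_j\beta_j}-\sum_j\E\beta_j^2\ge e^{-\Lambda}-\Lambda e^{-L/4}.
\]
Since $P$ is continuous at 1, $P(1)\ge e^{-\Lambda}-\Lambda e^{-L/4}-3\Lambda^2/(2L)$. This proves the claim for $\Lambda\le L^{1/4}$. Otherwise $e^{-\Lambda}\le C/\sqrt L$, and there is nothing to prove.
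\end{proof}

Until the end of Section 3.3, limits are taken along a sequence with $d\to\infty$, $k\to\infty$ and $\delta\to D\in[0,1]$.

Let $\Theta$ be uniform on the unit sphere. Its first coordinate has a log-concave density $f_d(s)\propto(1-s^2)^{(d-3)/2}$, and so its tail $F_d$ is log-concave. Define
\[
F_d(\tau)=1/k,\qquad \omega=F_d(\tau)/f_d(\tau),\qquad t=\tau\sqrt d .
\]
Since $\sqrt d\,\Theta_1\Rightarrow N(0,1)$, we have $t\to\infty$. For unit vectors $\theta_j$, put
\[
\xi_j=(\tau-\langle\Theta,\theta_j\rangle)/\omega .
\]
With $\omega_0=(1-\tau^2)/(d\tau)$,
\[
\frac{f_d(\tau+\omega_0y)}{f_d(\tau)}=\Big(1-\frac{2y}d-\frac{(1-\tau^2)y^2}{dt^2}\Big)_+^{(d-3)/2}\to e^{-y}
\]
locally uniformly, and the ratio is at most $e^{-y/2}$ for $y\ge0$ and $d\ge6$. Integration gives $\omega\sim\omega_0$ and the limit in
\begin{equation}\label{tail}
k\Pr(\xi_j\le b)\to e^b\ \text{ locally uniformly},\qquad k\Pr(\xi_j\le b)\le e^b\ \text{ for all }b .
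\end{equation}
The inequality is the tangent line bound for $\ln F_d$. Note that $\omega=o(\tau)$ and $\omega=o(1-\tau)$. Also, $1/k=\omega f_d(\tau)\sim(1-\tau^2)^{(d-1)/2}/(\sqrt{2\pi}\,t)$. Therefore
\begin{equation}\label{param}
\tau\to\sigma:=\sqrt{1-D},\qquad D_d:=d\tau\omega\to D,\qquad t^2\sim2\ln k\ \text{ if }D=1 .
\end{equation}

\begin{lem}\label{caps}
For each fixed $M$, uniformly over unit vectors $\theta_1,\dots,\theta_k$ and levels $b_j\le M$,
\[
\Pr(\xi_j>b_j\text{ for all }j)\ge\exp\Big(-\frac1k\sum_je^{b_j}\Big)-o(1).
\]
\end{lem}
\begin{proof}
Raising the levels below $-M$ to $-M$ shrinks the event and changes the right side by at most $e^{-M}$. Since $M$ can be enlarged, we may assume $|b_j|\le M$.

Fix a large $L$ and put $\eps^2=L^2\omega/(d\tau)$. Let $\Theta^0$ be uniform on the sphere, and let $Z$ be standard Gaussian in its orthogonal complement. We may take
\[
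\Theta=(\Theta^0+\eps Z)/R,\qquad R=(1+\eps^2\|Z\|^2)^{1/2}.
\]
By rotation invariance, this vector is uniform and independent of $\|Z\|$. Put $y=\tau(R-1)/\omega$. Then $0\le y\le L^2\|Z\|^2/(2d)$, and in probability $R\to1$ and $y\to L^2/2$. Define
\[
A_j=\{\langle\Theta^0+\eps Z,\theta_j\rangle\ge s_j\},\qquad s_j=\tau+\omega(L^2/2-b_j-1/L).
\]
Equivalently, $A_j=\{\xi_j\le(y-L^2/2+b_j+1/L)/R\}$. Outside one event of vanishing probability, $\xi_j\le b_j$ therefore implies $A_j$ for every $j$. By (\ref{tail}) and the boundedness of $\E e^{2y}$, uniformly in $j$,
\[
k\Pr(A_j)\le\E\exp\big((y-L^2/2+b_j+1/L)/R\big)=e^{b_j+1/L}+o(1).
\]

Given $\Theta^0$, the event $A_j$ is a Gaussian half-space with standardized threshold
\[
a_j=\frac{s_j-x_j}{\eps(1-x_j^2)^{1/2}},\qquad x_j=\langle\Theta^0,\theta_j\rangle .
\]
For large $d$ we have $0<s_j<1$, so $a_j$ is decreasing in $x_j$. By (\ref{tail}), all the $x_j$ are at most $\tau+\omega L$ with probability at least $1-e^{-L}$. Since $\eps(1-\tau^2)^{1/2}\sim L\omega$, on that event all the $a_j$ exceed $L/3$, provided $L$ and then $d$ are large. Apply Lemma \ref{half} given $\Theta^0$, and then Jensen's inequality:
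\[
\Pr(\text{no }A_j\text{ occurs})\ge\exp\Big(-\frac{e^{1/L}}k\sum_je^{b_j}\Big)-e^{-L}-\frac C{\sqrt L}-o(1).
\]
Finally let $L\to\infty$.
\end{proof}

\subsection{The cell chosen by a Gaussian point}
Call $\calc$ \emph{optimal} if it is the Voronoi partition of $k$ centers minimizing $\E\min_j\|X-c_j\|^2$. These centers are distinct, their cells have positive probability, and $c_j=\mu_j$ (\cite{gl}, Theorem 4.1). For an optimal partition, write
\[
X=(\sqrt d+u)\Theta,\qquad \rho=1+u/\sqrt d,\qquad c_j=(t+v_j)\theta_j,
\]
with $\|\theta_j\|=1$ and $t+v_j\ge0$. The variable $u$ is independent of $\Theta$ and has bounded moments of every order. Its density converges locally uniformly to that of $U\sim N(0,1/2)$, and $g_0(X)-\sqrt2u\to0$ in $L^2$. Expanding the square gives
\begin{equation}\label{loss}
\ell_j:=\|X-c_j\|^2-(1-\tau^2)\|X\|^2=(v_j-\tau u)^2+2D_d\,\rho\,(1+v_j/t)\,\xi_j .
\end{equation}
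The index $J$ minimizes $\ell_j$, and optimal centers minimize $\E\ell_J$.

When $D>0$ we use the following notation, in which $q$ is a measure on $\R$ of mass at most one:
\begin{gather*}
w_q(u)=\int e^{-(v-\sigma u)^2/(2D)}q(dv),\qquad q^*=N\big(0,(1-3D)_+/2\big),\\
\pi_j(u)=\frac{e^{-(v_j-\sigma u)^2/(2D)}}{k\,w_{q_d}(u)},\qquad G_j=\xi_j-\ln(k\pi_j(u)).
\end{gather*}
Here $q_d$ is the empirical distribution of $v_1,\dots,v_k$, so that $\sum_j\pi_j(u)=1$. Let $G$ be independent of $U$, with $\Pr(G>b)=\exp(-e^b)$. Its variance is $\pi^2/6$. Finally, put
\[
p(u,v)=\frac{e^{-u^2}}{\sqrt\pi}\,\frac{e^{-(v-\sigma u)^2/(2D)}}{w_{q^*}(u)},\qquad \bar p(v)=\int p(u,v)\,du .
\]
If $D<1/3$, then $w_{q^*}(u)=\sqrt{2D}\,\sigma^{-1}e^{-u^2}$, and $p(\cdot,v)$ is the $N(v/\sigma,D/\sigma^2)$ density. If $D\ge1/3$, then $q^*$ is the point mass at zero, and $\bar p(v)=\exp(-(3D-1)v^2/(4D^2))$. In both cases
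\begin{equation}\label{kkt}
\bar p\le1,\quad\text{with equality on the support of }q^* .
\end{equation}
This is the optimality condition of the scalar Gaussian rate-distortion problem, and it is the source of the number 3 in Table \ref{tab}.

\begin{lem}\label{structure}
For optimal partitions, the following hold.
\begin{itemize}
\item[(i)] The variables $v_J$ and $\ell_J$ are tight. If $D=0$, then $\E(v_J-u)^2\to0$.
\item[(ii)] If $D>0$, then $\xi_J$ is tight, $q_d\Rightarrow q^*$ and $(u,G_J)\Rightarrow(U,G)$.
\item[(iii)] Let $D>0$, and let $a_j(u)$ be measurable functions, bounded uniformly in $j$ and $d$. If $\psi\ge0$ is $C^1$ with compact support, or if $\psi\equiv1$, then
\[
\E\Big[\Big(a_J(u)-\sum_j\pi_j(u)a_j(u)\Big)\psi(G_J)\Big]\to0 .
\]
\end{itemize}
\end{lem}
\begin{proof}
\emph{Step 1: comparison with random centers.} In this step only, draw all the $\theta_j$ and $v_j$ independently, the former uniformly and the latter from a compactly supported probability law $q$. Given $X$, the $\ell_j$ are i.i.d. The survival function of $\xi^*=\min_j\xi_j$ is log-concave and tends to $\exp(-e^b)$, so $\xi^*$ has uniformly exponential upper tails. By (\ref{loss}), $\min_j\ell_j$ is at most a constant, depending on $q$, times $1+u^2+\rho\,\xi^*_+$. Its positive part is therefore uniformly integrable.

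If $D>0$, (\ref{tail}) gives $k\Pr(\ell_1\le x\mid u)\to e^{x/(2D)}w_q(u)$, locally uniformly in $u$. Hence $\min_j\ell_j\Rightarrow2D(G-\ln w_q(U))$. Optimal centers do at least as well as random ones. Taking for $q$ the law $q^*$ conditioned on larger and larger intervals, we obtain, for optimal centers,
\begin{equation}\label{upper}
\limsup\E\ell_J\le2D\,\E[G-\ln w_{q^*}(U)] .
\end{equation}
If $D=0$, take $q$ with finite support. For each atom $v$, the variable $\min\{\xi_j:v_j=v\}$ is tight. So $\min_j\ell_j\le\mathrm{dist}(u,\mathrm{supp}\,q)^2+o_P(1)$. Letting the support fill the line gives $\limsup\E\ell_J\le0$ for optimal centers.

\emph{Step 2: tightness.} Let $\zeta$ be the negative part of $\min_j\xi_j$. By (\ref{tail}), $\Pr(\zeta>x)\le e^{-x}$. Since $0\le1+v_j/t=\rho+(v_j-\tau u)/t$, identity (\ref{loss}) gives
\begin{equation}\label{coerc}
\ell_j\ge\tfrac12(v_j-\tau u)^2-2\rho^2\big(D_d\zeta+D_d^2\zeta^2/t^2\big).
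\end{equation}
The last term is bounded in $L^2$, and tends to zero in $L^2$ if $D=0$. With Step 1, this proves (i). From now on $D>0$, and (\ref{loss}) shows that $\xi_J$ is tight.

\emph{Step 3: identification of the limit.} Pass to a subsequence along which $q_d$ converges vaguely to some $q$. By (\ref{tail}),
\[
\Pr(|v_J|\le M,\ \xi_J\le M)\le e^Mq_d([-M,M]),
\]
so tightness forces $q\ne0$. Thus $w_{q_d}\to w_q>0$ locally uniformly, and $G_J$ is tight. We may assume $(u,G_J)\Rightarrow(U,G')$.

The levels $b_j=b+\ln(k\pi_j(u))$ are bounded above for $u$ in a compact set, and $k^{-1}\sum_je^{b_j}=e^b$. By Lemma \ref{caps}, locally uniformly in $u$,
\begin{equation}\label{dom}
\Pr(G_J>b\mid u)\ge\Pr(\min_jG_j>b\mid u)\ge\exp(-e^b)-o(1).
\end{equation}
So the law of $G'$ given $U$ stochastically dominates that of $G$. By (\ref{loss}), $\ell_J=2D(G_J-\ln w_{q_d}(u))+o_P(1)$. Fatou's lemma, which applies by (\ref{coerc}), and (\ref{upper}) give
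\[
0\le\E G'-\E G\le\E\ln\frac{w_q(U)}{w_{q^*}(U)}\le\E\frac{w_q(U)}{w_{q^*}(U)}-1=\int\bar p\,dq-1\le0 .
\]
The last inequality is (\ref{kkt}). Equality holds throughout. Therefore $G'$ has the law of $G$ given $U$, and $w_q=w_{q^*}$. If $\sigma>0$, injectivity of Gaussian convolution gives $q=q^*$. If $\sigma=0$, then $\int e^{-v^2/2}q(dv)=1$, and again $q=q^*$. This proves (ii).

\emph{Step 4: changing the sizes of the caps.} By centering and scaling, assume $|a_j|\le1$ and $\sum_j\pi_ja_j=0$. For $|\eps|<1/2$, the weights $\pi_j(1+\eps a_j)$ still sum to one. So (\ref{dom}) also holds with $G_j$ replaced by $G_j-\ln(1+\eps a_j(u))$. For compactly supported $\psi$, let $\Psi(x)=\int_{-\infty}^x\psi$. Integrating against $\psi(b)\,db$ and using (ii),
\[
\E\Psi\big(G_J-\ln(1+\eps a_J(u))\big)\ge\E\Psi(G)-o(1)=\E\Psi(G_J)-o(1).
\]
Taylor's formula gives $\limsup\eps\,\E[a_J(u)\psi(G_J)]\le O(\eps^2)$. Let $\eps\to0$ from both sides. The case $\psi\equiv1$ follows from the tightness of $G_J$.
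\end{proof}

\subsection{The information retained by optimal cells}
Let $\cale_i^\loc$, $\cale_i^\sh$ and $\cale_i^\sca$ denote the entries of Table \ref{tab}.

\begin{theo}\label{info}
As $d\to\infty$, uniformly over $k\ge2$ and over the optimal $k$-means partitions of $N(0,I_d)$,
\[
e_1^\sca=\frac{(k^{2/d}-3)_+}{k^{2/d}-1}+o(1),\qquad e_2^\sca=\frac{12\ln^2k}{12\ln^2k+\pi^2d}+o(1).
\]
With the same uniformity, $e_i^\loc=\cale_i^\loc+o(1)$ and $e_i^\sh=\cale_i^\sh+o(1)$ for $i=1,2$.
\end{theo}
\begin{proof}
It suffices to treat sequences along which $k$ is bounded or tends to infinity, $\delta\to D$, and $\sqrt d/(2\ln k)\to\kappa\in[0,\infty]$. For bounded $k$, Lemma \ref{moments} and Theorem \ref{convex} give all the claims. Assume $k\to\infty$.

\emph{Step 1: location and shape.} By Lemma \ref{structure}(i), $\|\mu_J\|^2/d\to1-D$ and $\|W\|^2/d\to D$ in probability. Both variables have bounded moments of every order, by Jensen's inequality. Lemma \ref{moments} now gives the first two rows of the table. If $D=0$, Lemma \ref{structure}(i) also gives $e_1^\sca\to1$, and hence $e_2^\sca\to1$, as required. Assume $D>0$.

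\emph{Step 2: scale, with counts.} In Lemma \ref{structure}(iii), take $\psi\equiv1$ and let $a_j(u)$ be the sign of $\Pr(J=j\mid u)-\pi_j(u)$. This gives
\[
\E\sum_j|\Pr(J=j\mid u)-\pi_j(u)|\to0 .
\]
The density of $u$ and the function $w_{q_d}$ converge locally uniformly to positive limits. The measure $k^{-1}p(u,v_j)\,du$ on $\R\times\{1,\dots,k\}$ has mass at most one, by (\ref{kkt}). Its total variation distance to the law of $(u,J)$ therefore tends to zero.

Let $(U,V)$ have the law $p(u,v)\,du\,q^*(dv)$. Then $v_J\Rightarrow V$. For bounded continuous $\chi$, the function $\bar\chi(v)=\int\chi(u)p(u,v)\,du/\bar p(v)$ is bounded and continuous. The total variation estimate gives
\[
\E\big|\E[\chi(u)\mid J]-\bar\chi(v_J)\big|=\sum_j\big|\E[(\chi(u)-\bar\chi(v_j))1\{J=j\}]\big|\to0 .
\]
So $\E(\E[\chi(u)\mid J]^2)\to\E(\E[\chi(U)\mid V]^2)$. Conditional expectation contracts $L^2$, so truncation extends this to $\chi(u)=u$. Thus $e_1^\sca\to2\E(\E[U\mid V]^2)$. If $D\ge1/3$, then $V=0$ and the limit is zero. Otherwise $\E[U\mid V]=V/\sigma$, and the limit is $(1-3D)/(1-D)$.

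\emph{Step 3: scale, with double centers; lower bound.} If $\kappa=\infty$, Theorem \ref{convex} gives $e_2^\sca\to0$, as required. Let $\kappa<\infty$. The function
\[
H=\frac{\langle X,\theta_J\rangle-t}\tau=u-\frac{D_d\sqrt d}{t^2}\,\rho\,\xi_J
\]
is affine on each cell. If $D<1$, then $\kappa=0$ and $\sqrt d/t^2\to0$. If $D=1$, then $\sqrt d/t^2\to\kappa$ by (\ref{param}). In that case $v_J\to0$ in probability and $w_{q_d}\to1$, so $\xi_J=G_J+o_P(1)$. In both cases, $(u,H)\Rightarrow(U,U-\kappa G)$.

The best affine predictor $a+b(U-\kappa G)$ of $\sqrt2U$ has mean squared error $1-r$, where
\[
r=\frac{1/2}{1/2+\kappa^2\pi^2/6}=\lim\frac{12\ln^2k}{12\ln^2k+\pi^2d}.
\]
Call cell $j$ good if $\Pr(|H|\le K\mid J=j)\ge2/3$. The other cells have total probability at most $3\Pr(|H|>K)$. Let $f=a+bH$ on the good cells and $f=0$ elsewhere. By Borell's inequality, $f$ has bounded fourth moment for fixed $K$. Uniform integrability on the good cells, and the Cauchy--Schwarz inequality on the others, give
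\[
\limsup\|g_0-f\|^2\le1-r+C\limsup\Pr(|H|>K)^{1/2}.
\]
Letting $K\to\infty$ shows that $\liminf e_2^\sca\ge r$. This settles the case $\kappa=0$.

\emph{Step 4: scale, with double centers; upper bound.} Let $0<\kappa<\infty$, so that $D=1$. We must show that the directions orthogonal to the centers contribute nothing. On cell $j$, write
\[
\Pi_2g_0=\beta_{j1}+\beta_{j2}H+\beta_{j3}z_j,\qquad z_j=\langle X,\eta_j\rangle,
\]
where $\eta_j$ is a unit vector orthogonal to $\theta_j$. Let $B^j\in\R^4$ be the vector $(1,\beta_{j1},\beta_{j2},\beta_{j3})$ normalized to unit length.

By spherical symmetry, $\E[z_j^2\mid\xi_j]\le d/(d-1)\le2$. Since $\tau\to0$, the law of $z_j$ given $\xi_j$ tends to $N(0,1)$, uniformly for bounded $\xi_j$. Summing over $j$ with (\ref{tail}),
\begin{equation}\label{zb}
\E[z_J^2;\ \xi_J\le M]\le2e^M,\qquad \limsup\Pr(|z_J|\le\eps,\ |\xi_J|\le M)\le\eps e^M .
\end{equation}
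In particular $z_J$ is tight. Along a further subsequence,
\[
(B^J,u,\xi_J,z_J,\Pi_2g_0(X))\Rightarrow(B,U,G,Z,F),
\]
where $\E F^2\le1$ and, with $B=(B_0,B_1,B_2,B_3)$,
\begin{equation}\label{rel}
B_0F=B_1+B_2(U-\kappa G)+B_3Z .
\end{equation}
By (\ref{zb}), $\Pr(Z=0)=0$ and $\E[Z^2;G<M]\le2e^M$. Since $\Pr(G\ge M)=\exp(-e^M)$, the Cauchy--Schwarz inequality on unit intervals of $G$ gives $\E|Z|<\infty$.

As $\sigma=0$, the weights $\pi_j$ do not depend on $u$. Lemma \ref{structure}(iii), with $a_j(u)=\chi_1(u)\chi_2(B^j)$ for bounded continuous $\chi_1,\chi_2$, then shows that $B$ is independent of $(U,G)$.

We now change the directions of the caps. For a bounded continuous function $a$ and a real $\eps$, put $a_j=a(B^j,u)$ and
\[
\tilde\theta_j=\frac{\theta_j+\eps a_j\eta_j/t}{(1+\eps^2a_j^2/t^2)^{1/2}},\qquad \tilde\xi_j=\frac{\tau-\langle\Theta,\tilde\theta_j\rangle}\omega .
\]
Since $\omega t\sqrt d=\omega t^2/\tau=D_d\to1$,
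\[
\tilde\xi_J=\xi_J-\eps a_Jz_J+\eps^2a_J^2/2+o_P(1).
\]
Given $u$, the $\tilde\theta_j$ are fixed unit vectors. Lemma \ref{caps} yields
\[
\Pr(\tilde\xi_J>b)\ge\Pr(\min_j\tilde\xi_j>b)\ge\Pr(G>b)-o(1).
\]
With $\psi$ and $\Psi$ as in Step 4 of the previous proof, it follows that
\[
\eps\mapsto\E\Psi\big(G-\eps a(B,U)Z+\eps^2a(B,U)^2/2\big)
\]
is minimal at zero. Differentiating gives $\E[\psi(G)a(B,U)Z]=0$. As $\psi$ and $a$ are arbitrary,
\[
\E[Z\mid B,U,G]=0 .
\]

Let $\bar F=\E[F\mid B,U,G]$. By (\ref{rel}), $B_0\bar F=B_1+B_2(U-\kappa G)$. The variable $U-\kappa G$ has a density and is independent of $B$. So, almost surely on $\{B_0=0\}$, we have $B_1=B_2=0$, hence $|B_3|=1$, and then $Z=0$ by (\ref{rel}). Consequently $B_0>0$ almost surely, and given $B$, the variable $\bar F$ is an affine function of $U-\kappa G$. By Fatou's lemma and Jensen's inequality,
\[
\liminf(1-e_2^\sca)\ge\E(\sqrt2U-F)^2\ge\E(\sqrt2U-\bar F)^2\ge1-r .\qedhere
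\]
\end{proof}

\subsection{The limiting power}
For $\|g\|=1$ and $i=1,2$, define
\[
\cale_i(g)=\|g^\loc\|^2\cale_i^\loc+\|g^\sh\|^2\cale_i^\sh+\|g^\sca\|^2\cale_i^\sca .
\]
Put $\beta(e)=\Phi(h\sqrt e-\Phi^{-1}(1-\alpha))$. The best permutation test on the full data has limiting power $\beta(1)$, so a limiting power $\beta(e)$ corresponds to Pitman efficiency $e$.

\begin{theo}\label{power}
Fix $h>0$ and $\alpha,\nu\in(0,1)$. There are numbers $\eps_d\to0$ such that, for every $k\ge2$, every $g$ as in (\ref{alt}) and $i=1,2$, the following hold.
\begin{itemize}
\item[(i)] Every sequence of level $\alpha$ permutation tests of type $i$ satisfies, under (\ref{alt}),
\[
\limsup_{N\to\infty}\E\phi_N\le\beta(\cale_i(g))+\eps_d .
\]
\item[(ii)] Some such sequence, depending on $g$, satisfies
\[
\liminf_{N\to\infty}\E\phi_N\ge\beta(\cale_i(g))-\eps_d .
\]
\end{itemize}
\end{theo}
\begin{proof}
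Fix $d$, $k$ and $g$. Let $\E_0$ denote expectation when both samples come from $\gamma$. For a function $f$, let $T_N(f)$ be $\sqrt{N_e}$ times its mean over the $Y$ sample minus its mean over the $X$ sample. Up to a deterministic factor tending to one, the likelihood ratio of (\ref{alt}) is $L_NM_N$, where
\[
L_N=e^{hT_N(g)-h^2/2},\qquad M_N=\exp\Big(\frac{hm}{N\sqrt{N_e}}\sum_{z\in\calz}g(z)-\frac{h^2m}{2n}\Big).
\]
Both factors have bounded fourth moments for large $N$. The factor $M_N$ depends only on $\calz$, with $\E_0M_N\to1$ and $\E_0M_N^2\to e^{h^2(1-\nu)/\nu}$.

\emph{Step 1: the power given the pooled sample.} Let $f_N=\Pi_ig$, computed for the partition $\calc_N$. We claim that
\begin{equation}\label{cond}
\E_0[\phi_NL_N\mid\calz]\le\beta(e_i(g,\calc_N))+o(1),
\end{equation}
with an error that tends to zero in $L^2$. We also claim equality for the exact level $\alpha$ randomized permutation test that rejects for large $T_N(f_N)$. That test is of type $i$, since for $i=2$ its regions are half-spaces in $\Delta$ or are trivial.

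Realize the pooled samples as initial segments of one i.i.d.\ sequence. Almost surely, the empirical centers approach the compact set of optimal configurations (\cite{gl}, Section 4). Also almost surely, $\max_{z\in\calz}\|z\|^4=o(N)$, and the empirical moments of order at most four converge uniformly over the Vapnik--Chervonenkis class of polyhedra with fewer than $k$ faces. Fix such a realization, and a subsequence along which the centers converge. Let $\calc$ be the limiting partition, $f=\Pi_ig$ its projection and $e=\|f\|^2$. The coefficients of $f_N$ converge to those of $f$, and $e_i(g,\calc_N)\to e$.

Only the labels are now random. We use the central limit theorem for sampling without replacement, \cite{hajek}. It applies when the sampling fraction converges in $(0,1)$, the population covariances converge, and the largest squared value is negligible compared with the population size. First, it gives $T_N(f_N)\Rightarrow N(0,e)$.

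Next, given the counts, the labels are assigned uniformly within each cell and independently across cells. Let $\Delta_j(F)$ be $\sqrt{N_e}$ times the difference of the two sample means of a vector function $F$ in cell $j$. Given counts whose proportions converge to $p_j$, these vectors are asymptotically independent, with laws $N(0,\mathrm{Cov}(F\mid C_j)/p_j)$. This limit does not depend on the counts. The pooled cell means of $g-f_N$ tend to zero, so
\[
T_N(g-f_N)=\sum_jp_j\Delta_j(g-f_N)+o_P(1).
\]
This variable is thus asymptotically $N(0,1-e)$ and independent of the counts. For $i=2$, the function $g-f$ is uncorrelated with $x$ in every cell, so the limit is also independent of the nondegenerate Gaussian limit of $\Delta$. By regularity, a test of type 2 can be replaced, with arbitrarily small limiting $L^1$ error, by a function of the counts and of the cube containing $\Delta$ in a fine finite grid. These cubes are continuity sets for the Gaussian limit.

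It follows, for both types, that in any subsequential limit $(\phi,T,T')$ of $(\phi_N,T_N(f_N),T_N(g-f_N))$, the variable $T'\sim N(0,1-e)$ is independent of $(\phi,T)$. Since $\E\phi\le\alpha$, the Neyman--Pearson lemma gives
\[
\E\big[\phi\,e^{h(T+T')-h^2/2}\big]=\E\big[\phi\,e^{hT-h^2\mathrm{Var}(T)/2}\big]\le\beta(e).
\]
Equality holds for the test based on $T_N(f_N)$, including when $e=0$. To deduce (\ref{cond}) and its equality case, truncate $L_N$ at a constant $K$, use bounded convergence, and let $K\to\infty$ with the fourth moment bound.

\emph{Step 2: the orientation of the cells.} The empirical optimum is almost surely unique, because different groupings of the sample give different quadratic forms in the data. The null law of $\calc_N$ is therefore rotation invariant.

Fix a partition $\calc$, and let $O$ be uniform on $SO(d)$. The location, shape and scale subspaces are irreducible under rotations and have different dimensions. By Schur's lemma,
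\[
\E\,e_i(g\circ O,\calc)=\|g^\loc\|^2e_i^\loc+\|g^\sh\|^2e_i^\sh+\|g^\sca\|^2e_i^\sca .
\]
Since $\|g\circ O_1-g\circ O_2\|\le2\|O_1-O_2\|_F$, the map $O\mapsto e_i(g\circ O,\calc)$ is 4-Lipschitz. A 1-Lipschitz function on $SO(d)$ has variance at most $C/d$ (\cite{meckes}, Theorem 5.17). The averages in the last display are continuous in the centers near every optimal configuration. Hence Theorem \ref{info} gives
\[
\limsup_{N\to\infty}\E_0\big(e_i(g,\calc_N)-\cale_i(g)\big)^2\to0\quad\text{as }d\to\infty,
\]
uniformly in $k$ and $g$.

The power equals $\E_0\big[M_N\E_0[\phi_NL_N\mid\calz]\big]+o(1)$. Both claims now follow from (\ref{cond}), the bound $|\beta(e)-\beta(e')|\le h|e-e'|^{1/2}$ and the Cauchy--Schwarz inequality, since the limit of $\E_0M_N^2$ does not depend on $d$, $k$ or $g$.
\end{proof}

\section{Comments on the power comparisons}
In the Gaussian setting studied here, the results support the use of double centers in \cite{boq} and show its limits. Against location, double centers lose nothing for any $k$. Against scale, they reduce the number of cells needed for positive efficiency from more than $3^{d/2}$ to $e^{c\sqrt d}$, for any fixed $c>0$. Against shape, they still need exponentially many cells. By Theorem \ref{convex}, the same is true, on average over directions, for any other convex partition.

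For small $k$ there is also an elementary bound with no limit in $d$. Voronoi cells depend only on the projection of $x$ on the span of the differences of the centers, which has dimension at most $k-1$. The part of $g_0$ that involves the remaining coordinates is orthogonal to every cellwise affine function. Therefore $e_2^\sca\le(k-1)/d$. With $k=10$ and $d=200$, at most $4.5\%$ of the Gaussian information on scale survives. This does not contradict the good power reported in \cite{boq} in that dimension, which was obtained for Burr distributions.

Theorems \ref{info} and \ref{power} give no rate in $d$, so they make no numerical prediction for the five-dimensional Gaussian experiments of \cite{boq}. They do not cover a dimension that grows together with the sample size. They also concern global optima of the $k$-means criterion. Theorem \ref{convex} and the last bound apply to the cells of local optima as well. Finally, the test that attains the bound in Theorem \ref{power} uses the direction $g$ of the alternative. For the Sinkhorn statistics themselves, the theorem provides an upper bound on power, valid for every choice of the regularization parameter.

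\end{document}
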